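# The Price of Waiting before Serving: A Sharp Bound for Non-Preemptive M/GI/1 Status Update Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far deterministic server waiting can be from optimal in Age of Information (AoI). We consider a non-preemptive server with Poisson arrivals and i.i.d. service times of finite variance, under the M/GI/1/1 and M/GI/1/2\* waiting schemes of Zou, Ozel and Subramaniam. We compare the first scheme with all causal policies that lose arrivals during service, and the second with all causal policies that have an unlimited buffer. Under any budget on average peak AoI that the scheme can meet, its optimized average AoI is at most $K=1.3178\ldots$ times the optimum. Here $K=1+\kappa$, and $\kappa<1$ solves $1/\kappa+\ln\kappa=2$. The constant is sharp for both schemes, already for Gamma or inverse Gaussian service. For weighted sums of average and average peak AoI, we show that the worst-case factor lies between $1.2789$ and $K$. Finally, starting the wait of M/GI/1/1 at a departure instead of an arrival lowers its sharp constant to $1.1815\ldots$.

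## I. Introduction

Age of Information (AoI) is the time elapsed since the generation of the newest update held by a receiver [2]. Packet management and peak AoI are studied in [3], and [4], [5] derive the AoI distribution in non-preemptive queues with small buffers. References [6], [7] show that a source generating updates at will can gain by idling, and [7] proves that a threshold rule is optimal for i.i.d. service. For optimal control when preemption is available, we refer to [12].

Zou, Ozel and Subramaniam [1] bring waiting to a server that does not control its Poisson arrivals. They add deterministic waits to the M/GI/1/1 and M/GI/1/2\* disciplines and compute average and average peak AoI. They report reductions of up to about 75% in average AoI, paid for by a larger average peak AoI. Their tradeoff curves are optimized over deterministic waits only. A general policy could adapt to the current age, the last service time and the ages of stored packets, and it could cancel or extend a wait. We ask how far below those curves such a policy can go.

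Among earlier works, [8] proves a constant additive gap to optimality for a work-conserving policy under New-Better-than-Used service. This excludes the highly variable distributions for which waiting matters most. The smallest approximation factor we know of for Poisson arrivals and arbitrary service distributions is 3, proved in [9] for a randomized policy that also handles multiple sources. Optimal threshold rules are obtained in [10] for instantaneous service with a transmission cost, and in [11] for admission to an M/G/1/1 queue. These results do not bound the loss of the schemes in [1], and they do not constrain peak AoI.

In this paper, we find the exact worst-case loss under a peak AoI budget, for Poisson arrivals and non-preemptive i.i.d. service of finite variance. Each scheme is compared with all causal policies having the corresponding storage: none during service for M/GI/1/1, and unlimited for M/GI/1/2\*. No such policy lowers the optimized average AoI by more than the fraction $1-1/K\approx24.1\%$, and this fraction is approached. The upper bound uses a single waiting time, so the second timer of M/GI/1/2\* does not improve the worst case.

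The factor $K$ also holds for the weighted objective of [1]. There our best example gives $1.2789$, and we do not determine the exact constant. We also show that moving the wait of M/GI/1/1 to just after a departure reduces its worst-case excess under a budget from 31.8% to 18.2%.

The main tool is a lower bound for arbitrary causal policies. It builds on two known ideas. The first is the threshold form $\max(S,\gamma)$ of [7]. The second is [10, Lemma 2], which says that a policy sending packets only upon arrival has inter-transmission variance at least $1/\lambda^2$. A server that stores packets can reduce this variance, and we show that it loses at least as much through the age of the packets it serves.

## II. The Model

Updates arrive according to a Poisson process of rate $\lambda$. Our results concern ratios, so we choose the time unit such that $\lambda=1$. Service is non-preemptive. Service times are i.i.d. copies of $S\ge0$, independent of the arrivals, with mean $m>0$ and variance $\sigma^2<\infty$. We write $z_+=\max(z,0)$.

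### A. Causal Policies

We index the served packets by $i=0,1,\ldots$. Packet $i$ has time stamp $t_i$, enters service at $b_i$ and is delivered at $d_i=b_i+S_i$, with $t_0=b_0=0$. A causal policy chooses $b_{i+1}\ge d_i$ and the next packet using the past and independent randomness. It does not know $S_{i+1}$ in advance. We require $\mathbb E[b_n^2]<\infty$ for all $n$. Serving an obsolete packet creates no age peak and amounts to idling for a random time, so we take $t_0<t_1<\cdots$.

Let $\Pi_2$ be the class of all such policies, with no limit on storage. Let $\Pi_1\subset\Pi_2$ be the class in which arrivals during service are lost, that is, $t_{i+1}>d_i$. A policy in $\Pi_1$ may still hold packets while the server is not transmitting.

The AoI on $[d_i,d_{i+1})$ is $\Delta(t)=t-t_i$. Average AoI, defined as in [7], and average peak AoI are

$$
\bar\Delta(\pi)=\limsup_{n\to\infty}\frac{\mathbb E\int_{d_0}^{d_n}\Delta(t)\,dt}{\mathbb E[d_n-d_0]},\qquad
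P(\pi)=\limsup_{n\to\infty}\frac1n\sum_{i<n}\mathbb E[d_{i+1}-t_i].
$$

Define

$$
L_i=b_{i+1}-b_i,\qquad A_i=b_i-t_i,\qquad J_n=\sum_{i<n}\left(\tfrac12L_i^2+A_iL_i\right).
$$

The area under $\Delta$ on $[d_i,d_{i+1}]$ is $\frac12(A_i+L_i+S_{i+1})^2-\frac12(A_i+S_i)^2$. Each service time is independent of everything that precedes its start, so the mean area is $\mathbb E[\frac12L_i^2+A_iL_i]+m\mathbb E[L_i]$. Therefore

$$
\bar\Delta(\pi)=m+\limsup_n\frac{\mathbb E[J_n]}{\mathbb E[b_n]},\qquad
P(\pi)=m+\limsup_n\frac1n\sum_{i<n}\mathbb E[L_i+A_i].\tag{1}
$$

### B. Deterministic Waiting Policies

We recall the two schemes of [1]. In M/GI/1/1, or *scheme 1*, arrivals during service are lost, and the first arrival after a delivery starts a wait of length $\epsilon_I$. In M/GI/1/2\*, or *scheme 2*, the same rule applies if nothing arrived during the service. Otherwise, a wait of length $\epsilon_B$ starts at the delivery. In both schemes, the newest packet is served when the wait ends.

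We also consider *waiting after serving*. This policy ignores arrivals during service and for a time $\epsilon$ after each delivery, and then serves the next arrival at once. It belongs to $\Pi_1$.

Under all three policies the pairs $(L_i,A_{i+1})$ are i.i.d., and (1) becomes

$$
\bar\Delta=m+\mathbb E[A]+\frac{\mathbb E[L^2]}{2\mathbb E[L]},\qquad P=m+\mathbb E[L]+\mathbb E[A].\tag{2}
$$

For waiting after serving, $A=0$ and $L$ is $S+\epsilon$ plus an independent unit exponential. With $x=1+m+\epsilon$ and $w=\sqrt{1+\sigma^2}$, we get

$$
\bar\Delta=D(x)\triangleq m+\frac x2+\frac{w^2}{2x},\qquad P=m+x.\tag{3}
$$

### C. Common Description of M/GI/1/1 and M/GI/1/2\*

Our constant is

$$
\kappa=\max_{\epsilon\ge0}\frac{1-e^{-\epsilon}}{1+\epsilon},\qquad K=1+\kappa.\tag{4}
$$

The maximizer $\epsilon_*\approx1.146$ solves $e^{\epsilon}=2+\epsilon$, and $\kappa=e^{-\epsilon_*}$. Hence $1/\kappa+\ln\kappa=2$, which gives $0.317<\kappa<0.318$.

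Let $\bar\Delta_k(\epsilon)$ and $P_k(\epsilon)$ denote the two metrics for scheme $k\in\{1,2\}$ when all waits equal $\epsilon$. With $\zeta(s)=s-1+e^{-s}$, define

$$
(Z,j)=\begin{cases}(S,\ 0),&k=1,\\ \big(\zeta(S),\ 1-\mathbb E[(1+S)e^{-S}]\big),&k=2.\end{cases}
$$

Then $Z\ge0$ and $0\le j<1$. We write $\mu=\mathbb E[Z]$ and $v=\operatorname{Var}(Z)$.

**Lemma 1.** *Let $x=1+\mu+\epsilon$ and $a=1-(1-j)e^{-\epsilon}$. For $k=1,2$,*

$$
P_k(\epsilon)=m+x+a,\qquad \bar\Delta_k(\epsilon)\le m+a+\frac x2+\frac{1+v-j}{2x}.\tag{5}
$$

*Moreover, $m\ge\mu+j$ and $a\le\kappa x$.*

We prove this lemma in Appendix A. The expressions for $P_k$ agree with those in [1].

## III. Average AoI and Average Peak AoI for an Arbitrary Causal Policy

In this section, we fix $k\in\{1,2\}$ and $\pi\in\Pi_k$. For $i\ge1$, let $B_i$ be the time from the last arrival in $(b_{i-1},b_i]$ to $b_i$. If there is no such arrival, let $B_i=L_{i-1}$.

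### A. A Single Cycle

We first show that a policy cannot make both the variability of $L_i$ and the delay $B_{i+1}$ small.

**Lemma 2.** *For every $\gamma\ge0$,*

$$
\mathbb E\big[(L_i-\gamma-1)^2+2B_{i+1}\big]\ge1+\mathbb E\big[(Z-\gamma)_+^2\big].
$$

*Proof.* We condition on the history at $b_i$ and on $S_i=s$, and measure time from $b_i$. Then $L=L_i\ge s$ is a stopping time. Let $\Gamma_t$ be the last arrival time in $(0,t]$, or $0$ if there is none, and put

$$
U_t=(t-\gamma)_+^2-2(\Gamma_t-\gamma)_+.
$$

Since $B_{i+1}=L-\Gamma_L$,

$$
(L-\gamma-1)^2+2B_{i+1}-1=(L-\gamma)^2-2(\Gamma_L-\gamma)\ge U_L.
$$

An arrival at time $t$ raises $(\Gamma_t-\gamma)_+$ by at most $(t-\gamma)_+$. For square-integrable stopping times $\tau\le\tau'$, the Poisson compensation formula thus bounds its expected increase over $(\tau,\tau']$ by $\mathbb E\int_\tau^{\tau'}(t-\gamma)_+dt$. It follows that $\mathbb E[U_{\tau'}]\ge\mathbb E[U_\tau]\ge U_0=0$. Let $z=(s-\gamma)_+$.

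*1) The class $\Pi_1$:* Here $L\ge s+X$, where $s+X$ is the first arrival time after $s$. If $s\ge\gamma$, then

$$
\mathbb E[U_L]\ge\mathbb E[(z+X)^2-2(z+X)]=z^2.
$$

If $s<\gamma$, then $\mathbb E[U_L]\ge0=z^2$.

*2) The class $\Pi_2$:* Looking backwards from $s$ gives $\mathbb E[(\Gamma_s-\gamma)_+]=\zeta(z)$. Hence

$$
\mathbb E[U_L]\ge\mathbb E[U_s]=z^2-2\zeta(z)=\zeta(z)^2+2e^{-z}(\sinh z-z)\ge\zeta(z)^2.
$$

Since $\zeta\ge0$ and $0\le\zeta'\le1$, we have $\zeta(z)\ge(\zeta(s)-\gamma)_+$.

Averaging over $s$ completes both cases. ∎

### B. The Cost of Serving an Aged Packet

A delay $B_i$ stays in the age of the most recently served packet at least until the next arrival. This holds in any order of service.

**Lemma 3.** *For every $n\ge1$,*

$$
\sum_{i<n}\mathbb E[A_iL_i]\ge\sum_{i=1}^n\mathbb E[B_i]-\sqrt{2\mathbb E[J_n]}.
$$

*Proof.* Let $b_i+X_i$ be the first arrival time strictly after $b_i$. Then $X_i$ is a unit exponential, independent of the history at $b_i$.

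Fix $l$ and $t\ge b_l$. If $1\le i\le l$ and $b_i+X_i>t$, then $(b_i-B_i,t]$ contains no arrival, so $t_l\le b_i-B_i$. The intervals $(b_i-B_i,b_i]$ for these $i$ are disjoint and lie in $(t_l,b_l]$. Therefore

$$
A_l\ge\sum_{i=1}^lB_i\mathbf 1\{b_i+X_i>t\}.\tag{6}
$$

We integrate (6) over $t\in[b_l,b_{l+1})$ and sum over $l<n$:

$$
\sum_{l<n}A_lL_l\ge\sum_{i=1}^nB_i\min(X_i,b_n-b_i)\ge\sum_{i=1}^nB_iX_i-A_nX_n.
$$

The last step uses (6) with $l=n$ and $t=b_n$, together with $b_i+X_i-b_n=X_n$ whenever $b_i+X_i>b_n$. The right side has mean $\sum_{i=1}^n\mathbb E[B_i]-\mathbb E[A_n]$. Finally,

$$
J_n=\sum_{l<n}\int_{b_l}^{b_{l+1}}(t-t_l)\,dt\ge\int_{t_n}^{b_n}(t-t_n)\,dt=\tfrac12A_n^2,
$$

so $\mathbb E[A_n]\le\sqrt{2\mathbb E[J_n]}$. ∎

### C. Lower Bound on the Tradeoff

**Theorem 1.** *Let $\pi\in\Pi_k$ have finite average AoI. There is a number $y\ge1+\mu$ such that $m+y\le\max\{P(\pi),\,m+1+\mu\}$ and, with $g=y-1-\mu$,*

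$$
\bar\Delta(\pi)\ge m+\frac y2+\frac{1+V}{2y},\qquad V=\max_{0\le\delta\le1}\big\{(1-\delta^2)v-2(1-\delta)\mu g\big\}\ge0.\tag{7}
$$

*Proof.* Let $\ell=\limsup_n\mathbb E[b_n]/n\ge m$. Since $J_n\ge b_n^2/(2n)$ and $\bar\Delta(\pi)<\infty$, we have $\ell<\infty$ and $\mathbb E[J_n]=O(n)$. By (1), $P(\pi)\ge m+\ell$. We take $y=\max\{\ell,1+\mu\}$.

For $\gamma\ge0$ and $\theta=\gamma+1$, Lemmas 2 and 3 give

$$
2\mathbb E[J_n]\ge2\theta\,\mathbb E[b_n]+n\big(1+\mathbb E[(Z-\gamma)_+^2]-\theta^2\big)-O(\sqrt n).
$$

Along a subsequence on which $\mathbb E[b_n]/n\to\ell$, we obtain

$$
\bar\Delta(\pi)\ge m+\theta+\frac{1+\mathbb E[(Z-\gamma)_+^2]-\theta^2}{2\ell}.\tag{8}
$$

Choose $\gamma$ such that $M=\max(Z,\gamma)$ has mean $y-1$, taking $\gamma=0$ if $y=1+\mu$. If $\ell<y$, then $\gamma=0$ and the numerator in (8) is nonnegative. We may therefore replace $\ell$ by $y$ in all cases. Since $\mathbb E[(Z-\gamma)_+^2]=\operatorname{Var}(M)+(y-\theta)^2$, the bound becomes

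$$
\bar\Delta(\pi)\ge m+\frac y2+\frac{1+\operatorname{Var}(M)}{2y}.
$$

The variables $Z$ and $M-Z$ are nonnegative with means $\mu$ and $g$, so $\operatorname{Cov}(Z,M)\ge v-\mu g$. Expanding $\operatorname{Var}(M-(1-\delta)Z)\ge0$ gives

$$
\operatorname{Var}(M)\ge2(1-\delta)(v-\mu g)-(1-\delta)^2v=(1-\delta^2)v-2(1-\delta)\mu g.
$$

Thus $\operatorname{Var}(M)\ge V$, and the choice $\delta=1$ shows that $V\ge0$. ∎

## IV. Worst-Case Loss for M/GI/1/1 and M/GI/1/2\* with Waiting

In this section, we compare scheme $k$ with the class $\Pi_k$.

### A. Upper Bound under a Peak AoI Budget

**Theorem 2.** *Let $k\in\{1,2\}$. For every service distribution of finite variance and every $\pi\in\Pi_k$, there is $\epsilon\ge0$ with*

$$
P_k(\epsilon)\le\max\{P(\pi),P_k(0)\},\qquad \bar\Delta_k(\epsilon)\le K\bar\Delta(\pi).
$$

*In particular, for every budget $p\ge P_k(0)$,*

$$
\min_{\epsilon:\,P_k(\epsilon)\le p}\bar\Delta_k(\epsilon)\le K\inf_{\pi\in\Pi_k:\,P(\pi)\le p}\bar\Delta(\pi).\tag{9}
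$$

*Proof.* We may assume $\bar\Delta(\pi)<\infty$. Take $y$ and $g$ from Theorem 1. In Lemma 1, $x+a$ increases continuously with $\epsilon$ from $1+\mu+j$ to infinity. We consider two cases.

*1) $y\ge1+\mu+j$:* Choose $\epsilon$ such that $x+a=y$. Then $P_k(\epsilon)=m+y$ satisfies the peak bound, and $g=\epsilon+a$. Since $a\le\kappa x$, we can use in (7) the value

$$
\delta(a)=\sqrt{\frac{\kappa x-a}{Kx}},\qquad\text{for which}\qquad 1-\delta(a)^2=\frac y{Kx}\le1.
$$

This gives

$$
2Kx\,\bar\Delta(\pi)\ge2Kmx+Kx(x+a)+1+v-\frac{2\mu(\epsilon+a)}{1+\delta(a)}.
$$

When we subtract $2x\bar\Delta_k(\epsilon)$ using (5), the variance $v$ cancels. With $m\ge\mu+j$, we find $2x\big(K\bar\Delta(\pi)-\bar\Delta_k(\epsilon)\big)\ge\Phi(a,j)$, where

$$
\Phi(a,j)=\kappa x^2+2\kappa\mu x-(1-\kappa)ax+(1+2\kappa x)j-\frac{2\mu(\epsilon+a)}{1+\delta(a)}.\tag{10}
$$

We show in Appendix B that $\Phi(a,j)\ge0$.

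*2) $y<1+\mu+j$:* Choose $\epsilon=0$. Then $x=1+\mu$, $a=j$ and $y=x+g$ with $0\le g<a\le\kappa x$. Hence $K/y\ge1/x$. Using $V\ge\max\{0,v-2\mu g\}$ and $m\ge\mu$, we obtain

$$
K\bar\Delta(\pi)-\bar\Delta_k(0)\ge\kappa\mu+\frac{\kappa x}2-a+\frac a{2x}-g\Big(\frac\mu x-\frac12\Big).
$$

Since $\mu\le x$, we have $g(\mu/x-1/2)\le g\mu/(2x)\le a\mu/(2x)$. The right side is therefore at least $(3x-2)(\kappa x-a)/(2x)\ge0$. ∎

### B. Sharpness

The examples have a small mean and a comparatively large variance. Average AoI then calls for a long mean cycle $\mathbb E[L]$. By (2), waiting before serving spends the part $\mathbb E[A]$ of the peak budget without lengthening the cycle.

**Theorem 3.** *For $k=1$ and $k=2$, the constant $K$ in (9) cannot be lowered. Without a peak budget, the worst-case ratio of optimized average AoI to the optimum over $\Pi_k$ is at least $\sqrt{1+2\kappa}=1.2789\ldots$. Both statements hold even if $\epsilon_I$ and $\epsilon_B$ are optimized separately and service is restricted to Gamma distributions, or to inverse Gaussian distributions.*

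*Proof.* We specify only $m$ and $\sigma^2$, and both families realize all positive values of these. Put $x_*=1+\epsilon_*$, so that $1-e^{-\epsilon_*}=\kappa x_*$. Let $\beta=0$ for scheme 1 and $\beta=1-\mathbb E[e^{-S}]$ for scheme 2. Thus $\beta\le m$ is the probability that the wait $\epsilon_B$ is used, and

$$
\begin{aligned}
\mathbb E[L]&=m+(1-\beta)(1+\epsilon_I)+\beta\epsilon_B,\\
\mathbb E[A]&\ge(1-\beta)(1-e^{-\epsilon_I}),\\
\mathbb E[L^2]&\ge\sigma^2+(1-\beta)\big(1+(1+\epsilon_I)^2\big)+\beta\epsilon_B^2.
\end{aligned}\tag{11}
$$

In particular, $\beta\epsilon_B\le\sqrt{m\,\mathbb E[L^2]}$.

*1) With a budget:* Let $m\to0$, $\sigma^2=m^{-1/2}$ and $p=m+Kx_*$. For small $m$, we have $p\ge2m+1\ge P_k(0)$. By (3), waiting after serving with $x=Kx_*$ meets the budget and has average AoI $(1+o(1))\sigma^2/(2Kx_*)$.

We claim that every pair $(\epsilon_I,\epsilon_B)$ meeting the budget has $\bar\Delta\ge(1-o(1))\sigma^2/(2x_*)$. We may assume $\bar\Delta\le\sigma^2$. The budget says $\mathbb E[L]+\mathbb E[A]\le Kx_*$, so (2) gives $\mathbb E[L^2]\le2Kx_*\sigma^2$. Hence $\beta\epsilon_B=O(m^{1/4})$. The budget also gives

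$$
(1-\beta)(2+\epsilon_I-e^{-\epsilon_I})\le Kx_*=2+\epsilon_*-e^{-\epsilon_*},
$$

so $\epsilon_I\le\epsilon_*+o(1)$. Thus $\mathbb E[L]\le x_*+o(1)$ uniformly over these pairs. The claim follows from $\bar\Delta\ge\sigma^2/(2\mathbb E[L])$.

*2) Without a budget:* Fix $w^2=1+\sigma^2=(1+2\kappa)x_*^2$ and let $m\to0$. Waiting after serving achieves $D(w)=m+w$.

It suffices to consider pairs $(\epsilon_I,\epsilon_B)$ with $\bar\Delta\le2w$. For these, (2) gives $\mathbb E[L]\le4w$ and $\mathbb E[L^2]\le16w^2$. Hence $\epsilon_I$ is bounded and $\beta\epsilon_B\to0$. By (2) and (11),

$$
\bar\Delta\ge f(1+\epsilon_I)-o(1),\qquad f(x)=1-e^{1-x}+\frac x2+\frac{w^2}{2x}.
$$

The sign of $f'(x)$ is that of $x^2(1+2e^{1-x})-w^2$. This expression vanishes at $x_*$ and has derivative $2x\big(1-(x-2)e^{1-x}\big)>0$. The minimum of $f$ is therefore $f(x_*)=(1+2\kappa)x_*=w\sqrt{1+2\kappa}$. ∎

### C. Weighted Sum of Average AoI and Average Peak AoI

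We now turn to the objective optimized in [1].

**Corollary 1.** *For $k\in\{1,2\}$, every service distribution of finite variance and all $\omega_1,\omega_2\ge0$,*

$$
\min_{\epsilon\ge0}\big\{\omega_1\bar\Delta_k(\epsilon)+\omega_2P_k(\epsilon)\big\}\le K\inf_{\pi\in\Pi_k}\big\{\omega_1\bar\Delta(\pi)+\omega_2P(\pi)\big\}.
$$

*No constant below $\sqrt{1+2\kappa}$ is valid for all weights and distributions.*

*Proof.* In Appendix C, we show that $P_1(0)\le P(\pi)$ on $\Pi_1$ and $P_2(0)\le\frac54P(\pi)$ on $\Pi_2$. Since $\frac54<K$, the wait in Theorem 2 is within the factor $K$ of $\pi$ in both metrics. The last statement is Theorem 3 with $\omega_2=0$. ∎

## V. Worst-Case Loss for M/GI/1/1 with Waiting after Serving

The better policy in Theorem 3 also uses one deterministic wait, but starts it at a departure. In this section, we find the exact loss that remains after this change. Define

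$$
R=\max_{0\le q\le1}\frac{q+\sqrt{1-q^2}}{q+1/(1+q)}=1.1815\ldots,
$$

where the maximum is attained near $q=0.39$.

**Theorem 4.** *For every service distribution of finite variance and every $\pi\in\Pi_1$, waiting after serving with a suitable $\epsilon$ has average peak AoI at most $P(\pi)$ and average AoI at most $R\,\bar\Delta(\pi)$. The constant $R$ cannot be lowered, even if the peak requirement is dropped.*

*Proof.* Assume $\bar\Delta(\pi)<\infty$ and apply Theorem 1 with $\mu=m$ and $v=\sigma^2$. Appendix C gives $P(\pi)\ge2m+1$, so $m+y\le P(\pi)$. By (3), it suffices to find $x\in[1+m,y]$ with $D(x)\le R\bar\Delta(\pi)$.

*1) $w\le1+m$:* Take $x=1+m$, so that $y=x+g$. With $\delta=0$, (7) gives $\bar\Delta(\pi)\ge D(y)-mg/y$. Also, $D(y)-D(x)=g/2-w^2g/(2xy)\ge g^2/(2y)$. Hence

$$
D(x)-\bar\Delta(\pi)\le\frac{2mg-g^2}{2y}\le(2-\sqrt3)m,
$$

where we used $y\ge m+g$ and $\big(g-(\sqrt3-1)m\big)^2\ge0$. By (7), $\bar\Delta(\pi)\ge3m/2$. The ratio is thus at most $1+\frac23(2-\sqrt3)<1.18<R$.

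*2) $w>1+m$:* Put $r^2=m^2+w^2$. In (7), we use $1+(1-\delta^2)\sigma^2\ge(1-\delta^2)w^2$ and $g\le y-m$, and take $\delta=\min\{1,m(y-m)/w^2\}$. This yields

$$
\bar\Delta(\pi)\ge F(y)\triangleq m+\frac y2+\frac{(r^2-my)_+^2}{2w^2y}\ \ge\ F_*\triangleq m+\frac{r^2}{r+m}.\tag{12}
$$

For $y\le r^2/m$, the last inequality follows from

$$
w^2y^2+(r^2-my)^2=r^2(y^2+r^2-2my)\ge2r^2(r-m)y.
$$

For larger $y$, it follows from $y/2\ge r^2/(2m)\ge r^2/(r+m)$.

Take $x=\min\{y,w\}$. If $y\ge w$, then $D(x)-F(y)\le m+w-F_*$. If $y\le w$, then with $h=y-m$,

$$
D(y)-F(y)=\frac{2mh-m^2h^2/w^2}{2(m+h)}.
$$

The derivative in $h$ has the sign of $2w^2-2mh-h^2$, which is positive for $m+h\le w$. Therefore $0\le D(y)-F(y)\le D(w)-F(w)\le m+w-F_*$. In both situations,

$$
\frac{D(x)}{\bar\Delta(\pi)}\le1+\frac{m+w-F_*}{F_*}=\frac{q+\sqrt{1-q^2}}{q+1/(1+q)}\le R,\qquad q=\frac mr.
$$

*3) Sharpness:* Let $q$ attain $R$. Let $S=s$ with probability $q^2$ and $S=0$ otherwise. By (3), every wait gives

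$$
\bar\Delta\ge m+\sigma=qs\big(q+\sqrt{1-q^2}\big).
$$

Now consider the threshold policy that immediately serves the first arrival after $b_i+\max(S_i,\gamma)$, with $\gamma=qs/(1+q)$. The variable $\max(S,\gamma)$ has mean $qs$ and second moment $2q^2s^2/(1+q)$. Formula (2) applies with $A=0$ and gives average AoI $qs\big(q+1/(1+q)\big)+O(1)$. The ratio tends to $R$ as $s\to\infty$. ∎

## VI. Numerical Results and Discussion

In this section, we evaluate the closed-form expressions with $\lambda=1$. The table compares M/GI/1/1 at $\epsilon_I=\epsilon_*$ with waiting after serving at the same average peak AoI. In each row, $\bar\Delta_1(\epsilon)$ decreases on $[0,\epsilon_*]$, so $\epsilon_*$ is the best wait within the budget. The ratio approaches $K$ as the mean falls and the variance grows.

| $m$ | $\sigma^2$ | Peak budget | Average AoI, waiting before | Average AoI, waiting after | Ratio |
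|---|---|---|---|---|---|
| 0.5 | 25 | 3.83 | 7.42 | 6.07 | 1.222 |
| 0.1 | 100 | 3.03 | 24.39 | 18.81 | 1.297 |
| 0.01 | 1000 | 2.85 | 233.89 | 177.76 | 1.316 |

For a given distribution, the lower bound can be much tighter than the worst case. Consider the inverse Gaussian example of [1] with mean $10$ and shape parameter $0.1$, so that $\sigma^2=10^4$. M/GI/1/1 has average AoI $470.1$ without waiting and $111.0$ with the best deterministic wait, a reduction of 76.4%. By (12), no policy in $\Pi_1$ goes below $101.4$. Hence no causal rule without a buffer can raise the reduction above 78.5%.

## VII. Conclusions

In this paper, we bound how much the waiting schemes of [1] can be improved under Poisson arrivals and non-preemptive i.i.d. service of finite variance. Under any peak AoI budget that the scheme can meet, M/GI/1/1 is within the factor $1.3178\ldots$ of every causal policy that loses arrivals during service. M/GI/1/2\* is within the same factor of every causal policy with unlimited storage. The factor is sharp in both cases, and for M/GI/1/1 it falls to $1.1815\ldots$ when the wait starts at a departure. For the weighted objective of [1], the exact worst case remains open within $[1.2789,\,1.3179]$.

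## Appendix

### A. Proof of Lemma 1

By (2), it suffices for (5) to show that $\mathbb E[L]=x$, $\mathbb E[A]=a$ and $\operatorname{Var}(L)\le1+v-j$.

*1) M/GI/1/1:* Here $L=S+X+\epsilon$ with $X$ an independent unit exponential. Also, $A\le\epsilon$ and $\Pr[A>t]=e^{-t}$ for $t<\epsilon$. This gives (5) with equality. We have $m=\mu+j$, and $a\le\kappa(1+\epsilon)\le\kappa x$ by (4).

*2) M/GI/1/2\*:* Here $L=\epsilon+\max(S,X)$, where $X$ is the time from the start of service to the next arrival. Given $S=s$, the mean of $L$ is $1+\zeta(s)+\epsilon$, and its variance is $e^{-s}(2-e^{-s})\le(1+s)e^{-s}$. Hence $\mathbb E[L]=x$ and $\operatorname{Var}(L)\le v+1-j$.

Given $S=s$, the probability that $A>t$ is $e^{-t}$ for $t<\epsilon$. It is $e^{-t}-e^{-s-\epsilon}$ for $\epsilon\le t<s+\epsilon$, and zero afterwards. Its integral is $1-(1+s)e^{-s-\epsilon}$, so $\mathbb E[A]=a$.

Next, $m-\mu-j=\mathbb E[Se^{-S}]\ge0$. Finally, $\ln(1+s)\ge1-e^{-s}$ gives $(1+s)e^{-s}\ge e^{-\zeta(s)}$. Jensen's inequality then gives $1-j\ge e^{-\mu}$, so $a\le1-e^{-(\mu+\epsilon)}\le\kappa x$ by (4).

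### B. Nonnegativity of $\Phi(a,j)$

Fix $\mu,\epsilon\ge0$, and let $u=1+\epsilon$, $x=u+\mu$ and $\alpha=\kappa u$. We regard (10) as a function of $a\in[0,\kappa x]$ and $j\ge0$. It is increasing in $j$. We check three boundary cases using $0.317<\kappa<0.318$, and then use concavity.

*1) $a\le\min\{1,\alpha\}$ and $j=0$:* Let $z=\mu/x$. Then $\epsilon+a\le u=(1-z)x$ and $\delta(a)\ge\sqrt{\kappa z/K}\ge0.49\sqrt z$. Thus

$$
\frac{\Phi}{x^2}\ge\kappa^2+\kappa(3-\kappa)z-\frac{2z(1-z)}{1+0.49\sqrt z}.
$$

Since $\kappa^2>0.1$ and $\kappa(3-\kappa)>0.85$, it suffices to show that

$$
(0.1+0.85z)(1+0.49\sqrt z)-2z(1-z)\ge0.
$$

For $z\le1/4$, we have $\sqrt z\ge2z$, and the left side is at least $2.833z^2-1.052z+0.1$. For $z\ge1/4$, we have $1+0.49\sqrt z\ge1.24$, and it is at least $2z^2-0.946z+0.124$. Both quadratics have negative discriminants.

*2) $a=j=1$ and $\kappa x\ge1$:* Using $\delta\ge0$ and $\epsilon+a=x-\mu$,

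$$
\Phi\ge\kappa x^2+(3\kappa-1)x+1-2\mu\big((1-\kappa)x-\mu\big).
$$

We have $2\mu((1-\kappa)x-\mu)\le(1-\kappa)^2x^2/2$. Hence $\Phi\ge0.08x^2-0.05x+1>0$.

*3) $a=\kappa x<1$ and $j=\kappa\mu/(1-\alpha)$:* Here $\delta(a)=0$, and

$$
\Phi=\kappa^2x^2-2\mu\epsilon+(1+2\kappa x)j.
$$

We have $x^2\ge4u\mu$ and $1+2\kappa x\ge1.6$. Since $0<1/\kappa-u<2.16-\epsilon$, we also have $j\ge\mu/(2.16-\epsilon)$. Therefore

$$
\Phi\ge1.6\,\mu\Big(\frac1{2.16-\epsilon}-(\epsilon-0.25)\Big)\ge0,
$$

because $(\epsilon-0.25)(2.16-\epsilon)\le0.955^2<1$.

*4) The pair $(a,j)$ of Lemma 1:* This pair satisfies $a\le\min\{1,\kappa x\}$. If $a\le\alpha$, case 1 and monotonicity in $j$ give $\Phi(a,j)\ge0$.

Otherwise, $\alpha<a\le1$. By (4),

$$
a=(1-j)(1-e^{-\epsilon})+j\le(1-j)\alpha+j,
$$

so $j\ge(a-\alpha)/(1-\alpha)$. It remains to show that

$$
\Psi(a)=\Phi\Big(a,\frac{a-\alpha}{1-\alpha}\Big)\ge0\qquad\text{on }[\alpha,\min\{1,\kappa x\}].
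$$

The function $\delta(a)$ is concave and decreasing, so $1/(1+\delta(a))$ is convex and increasing. Its product with the nonnegative increasing linear function $\epsilon+a$ is convex. All other terms of $\Psi$ are affine in $a$, and hence $\Psi$ is concave. It is nonnegative at the left endpoint by case 1, and at the right endpoint by case 2 or case 3. This completes the proof.

### C. Average Peak AoI under Zero Waiting

For $\pi\in\Pi_1$, each cycle contains a service and the time to the next arrival. Hence $\mathbb E[L_i]\ge m+1$ and $P(\pi)\ge2m+1=P_1(0)$.

For $\pi\in\Pi_2$, we bound $\sum_{l=1}^{n-1}(1-A_l)$ by a sum over arrivals. A served packet that arrived in an idle interval $(d_i,b_{i+1}]$ contributes at most $1$. One that arrived at time $t\in(b_i,d_i]$ cannot enter service before $d_i$, so it contributes at most $(1-(d_i-t))_+$. The compensation formula gives

$$
n-1-\sum_{l<n}\mathbb E[A_l]\le\mathbb E[b_n]-nm+n\,\mathbb E[\varphi(S)],\qquad \varphi(s)=\int_0^s(1-t)_+\,dt.
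$$

By (1), $P(\pi)\ge2m+1-\mathbb E[\varphi(S)]$. By (5), $P_2(0)=2m+1-\mathbb E[Se^{-S}]$.

We have $\varphi(s)-se^{-s}\le s/2$. For $s\ge1$ this holds because $\varphi(s)=1/2$, and for $s\le1$ the left side is at most $s^2/2$. Since also $P(\pi)\ge2m$, we conclude that $P_2(0)\le P(\pi)+m/2\le\frac54P(\pi)$.
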